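# PROCESSING NETWORKS: A QUANTITATIVE CONVERSE OF THE BASIS THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

Koene showed that in a basis of a processing network one can pick a representative arc for each active process so that these arcs and the basic transportation arcs form a spanning tree. The converse is false. Here the representative arcs are drawn independently, with the flow fractions as probabilities. For a subgraph having the arc counts of a basis, let P be the probability that a spanning tree results. Let D be its determinant, each process being scaled to unit throughput. The following is proved for networks of any size and processes of any order:

1. $P^2-2(1-P)^2\le D^2\le P^2$.
2. The subgraph is therefore a basis if $P>2-\sqrt2\approx0.586$. It can be singular at $P=1/2$. The exact threshold is not determined.
3. The subgraph is also a basis if, in a single such spanning tree, the product of the fractions along every path exceeds 1/4. This constant is best possible.

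## 1. Introduction

A processing network is a flow network in which certain nodes split or blend flow in prescribed proportions. Its bases were described by Koene [5]: every basis contains a *representative spanning tree*, made up of the basic transportation arcs and one arc of each active process. He also gave a subgraph which has this structure and is singular.

Koene's theorem says that at least one choice of representative arcs gives a tree. The question treated here is whether the converse becomes true when *most* choices give a tree.

The determinant of a subgraph is a signed sum over its representative spanning trees. It is conceivable that in a large network nearly every choice gives a tree, while the two signs cancel exactly. It will be shown that this cannot happen. If three fifths of the choices, weighted by the fractions, give a tree, then the subgraph is a basis. Moreover, sending one unit between two nodes through this basis causes a flow of absolute value at most 5 on every arc, however large the network is.

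Chapter 2 fixes the notation and chapter 3 reviews what was known. The proofs are in chapter 4, and the two resulting theorems are stated in chapter 5.

## 2. Mathematical formulation

The model and the standing assumptions are those of [5]. The network has node set N, with $|N|=n$. A *refining node* distributes its outflow over its outgoing arcs in given positive fractions with sum 1. A *blending node* collects its inflow in the same way. The $m_i$ arcs concerned form the *process* of the processing node i, and their total flow is its *throughput*. No arc belongs to two processes. All other arcs are *transportation arcs*; they connect N and are given the fraction 1.

A subgraph is called a *candidate* if:

1. it contains $m_i$ or $m_i-1$ arcs of each process i (in the first case the process is *active*);
2. its transportation arcs and active processes together number $n-1$.

By lemmas 2 and 3 of [5], every basis graph is a candidate, and a candidate is a basis exactly when its columns are independent.

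Let $\delta_v$ be the unit vector of node v. Each transportation arc and each active process e of a candidate is given a column:

$$
(1)\qquad c_e=\begin{cases}\delta_i-\delta_j & \text{for a transportation arc } (i,j),\\ \delta_i-\sum_j\alpha_{ij}\delta_j & \text{for a refining process } i,\\ \sum_j\alpha_{ji}\delta_j-\delta_i & \text{for a blending process } i,\end{cases}
$$

where the $\alpha$'s are the fractions. Let D be the determinant of these $n-1$ columns, with one row deleted.

In a flow that satisfies the proportionality constraints, an inactive process has throughput zero because one of its arcs is missing. Hence a candidate is a basis if and only if $D\ne0$. In that case the *unit flow* from node s to node t is the solution x of

$$(2)\qquad \sum_e x_ec_e=\delta_s-\delta_t .$$

For an ordered list H of $n-1$ arcs on n nodes, loops allowed, $\det H$ denotes the determinant of its incidence matrix with one row deleted. For $n=1$ it is 1. As is well known [3], $\det H=\pm1$ if H is a spanning tree, and $\det H=0$ otherwise. Changing the deleted row, reordering the arcs or reversing an arc multiplies $\det H$ by a sign that does not depend on H.

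Now draw one arc from each active process, independently and with the fractions as probabilities. Together with the transportation arcs of the candidate, these arcs form the *random representative graph* H. Put

$$P_+=\Pr(\det H=1),\qquad P_-=\Pr(\det H=-1),\qquad P=P_++P_- .$$

P is called the *tree probability*. If every process has equal fractions, P is simply the proportion of choices that give a representative spanning tree.

## 3. Sufficient conditions in pure and related networks

In a pure network $|D|=P\in\{0,1\}$. For processing networks, lemma 6 of [5] states that $D\ne0$ implies $P>0$. That lemma is closely related to Lovász's theorem on shrinking the edges of a hypergraph to a forest [6].

The equality $|D|=P$ holds whenever all representative spanning trees have the same sign. The classical case is the directed matrix-tree theorem [9], and the general framework is that of Pfaffian pairs [7,10]. These results do not cover candidates in which both signs occur.

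Both signs occur in fig. 7 of [5]. After its transportation arcs are contracted, that example has nodes 0, 1, 2 and two refining processes leaving node 0. Let them send the fractions $(\beta,1-\beta)$ and $(1-\beta,\beta)$ to the nodes (1,2), where $1/2\le\beta<1$. With a suitable ordering of the columns,

$$(3)\qquad P_+=\beta^2,\qquad P_-=(1-\beta)^2,\qquad D=2\beta-1 .$$

Koene's singular subgraph is the case $\beta=1/2$, where $P=1/2$.

For proportional flows on arbitrary sets of arcs, no value of P is sufficient: the average of two opposite arcs between two nodes has $P=1$ and $D=0$. A positive result must therefore use that the arcs of a process share their tail or their head.

Three earlier results are related to what follows. Seymour's inequality for two mutually incomparable families of sets [8] (see also [4]) has the shape of lemma 6 below, with the constant 4 in place of 2. It relies on a partial order, and none is assumed here. The reduction of a product measure inequality to a count of complementary pairs was used by van den Berg and Fiebig [1]. Finally, lemma 7 extends Brauer's nonsingularity criterion [2], in the case of stochastic matrices, from stars to arbitrary trees.

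## 4. Sufficient conditions in processing networks

### 4.1. Some properties

The starting point is a standard expansion.

**Lemma 1:** $D=P_+-P_-$. If $D\ne0$, every unit flow satisfies $|x_e|\le1/|D|$.

**Proof:** The columns of H are independent random vectors with means (1). By multilinearity, $D=E(\det H)=P_+-P_-$. By Cramer's rule, $Dx_e$ is the mean determinant of H with arc e replaced by (s,t). Hence $|Dx_e|\le1$. □

To compare two drawings, define for $\sigma,\tau\in\{-1,0,1\}$:

$$g(\sigma,\tau)=\begin{cases}1&\text{if }\sigma=\tau=0,\\-1&\text{if }\sigma\tau=-1,\\0&\text{otherwise.}\end{cases}$$

This function is symmetric and does not change when both arguments change sign. By inspection,

$$(4)\qquad g(\sigma,0)\ge\max\{0,g(\sigma,\tau)\},$$

$$(5)\qquad g(\sigma,\tau)\ge1-|\sigma|-|\tau| .$$

Furthermore, if $\sigma_1+\sigma_2=\sigma_3+\sigma_4$ and $|\sigma_1-\sigma_2|\le1$, then

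$$(6)\qquad g(\sigma_1,\tau)+g(\sigma_2,\tau)\ge g(\sigma_3,\tau)+g(\sigma_4,\tau).$$

Indeed, either the two pairs agree up to order, or $\sigma_1=\sigma_2=0$ and $\{\sigma_3,\sigma_4\}=\{1,-1\}$. In the latter case (6) reads $2\ge0$ for $\tau=0$, and $0\ge-1$ otherwise.

### 4.2. Complementary pairs of graphs

A *pattern* Π on n nodes consists of $n-1$ arcs. Each of the $2n-2$ *ends* (tails and heads) is supplied with two *positions*, which are nodes. An end is *fixed* if its two positions are the same node.

A *selection* ω takes the first or the second position at every end, and so defines a graph $H(\omega)$. The complementary selection $\bar\omega$ takes the other position at every end. The *value* of the pattern is

$$\gamma(\Pi)=E\,g\big(\det H(\omega),\det H(\bar\omega)\big),$$

where ω is uniform over the $4^{n-1}$ selections. The value does not depend on the deleted row, or on the order and directions of the arcs.

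The *load* $\ell(v)$ of node v is the number of positions equal to v. A fixed end contributes 2, and

$$(7)\qquad \sum_v\ell(v)=4n-4 .$$

The aim is to show that no pattern has a negative value. Call a pattern *critical* if its value is negative and all patterns on fewer nodes have nonnegative value. The pattern on one node has value 0, so a critical pattern has $n\ge2$.

**Lemma 2:** In a critical pattern, no node of load at most 4 carries a fixed end.

**Proof:** Suppose v is such a node. After a reversal if necessary, the fixed end is the tail of an arc e. Let the head of e have positions a and b.

If $v\in\{a,b\}$, one graph of every complementary pair has a loop, and $\gamma(\Pi)\ge0$ by (4). So $a,b\ne v$.

Consider any $H(\omega)$, and let $c\in\{a,b\}$ be the head of e in it. *Contract* e: move all other ends lying at v to c, and delete e and v. In the incidence matrix, with a row other than v deleted, this amounts to clearing row v by means of column e and expanding along that row. The determinant is multiplied by a sign that depends only on e and v. So g may be evaluated on the contracted graphs.

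Apart from the tail of e, at most two positions equal v. There are four cases. In each of them the smaller patterns are understood to have e and v deleted.

*Case 1: no other position equals v.* Deleting e and v leaves the value unchanged.

*Case 2: a second end is fixed at v.* Give this end the positions a and b. The smaller pattern produces exactly the contracted pairs, so it has the same value.

*Case 3: exactly one other position equals v.* Let $\Pi_c$ arise by changing that position to c. Exactly one graph of each pair uses the position. In that graph the head of e is a or b with equal probability, independently of the other ends. Hence $\gamma(\Pi)=\frac12\big(\gamma(\Pi_a)+\gamma(\Pi_b)\big)$.

*Case 4: two other ends i and j each have one position equal to v.* Let $\Pi_{cc'}$ arise by changing this position to c at i and to c′ at j. It is claimed that

$$(8)\qquad \gamma(\Pi)\ge\tfrac12\big(\gamma(\Pi_{ab})+\gamma(\Pi_{ba})\big).$$

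Fix the selection at all ends not on e, and sum over the two choices for the head of e.

Suppose first that i and j lie at v in different graphs of the pair. Contraction moves one of them to a and the other to b. The two choices then give exactly the corresponding pairs of $\Pi_{ab}$ and $\Pi_{ba}$.

Suppose next that i and j lie at v in the same graph. After contraction, the other graph has a determinant τ that does not depend on the head of e. Let $\sigma_{cc'}$ be the determinant of the first graph with e and v deleted, i moved to c and j moved to c′. It must be shown that

$$g(\sigma_{aa},\tau)+g(\sigma_{bb},\tau)\ge g(\sigma_{ab},\tau)+g(\sigma_{ba},\tau).$$

The expression $\sigma_{aa}-\sigma_{ab}-\sigma_{ba}+\sigma_{bb}$ vanishes. If i and j are on different arcs, it is a determinant with two columns $\pm(\delta_a-\delta_b)$. If they are on the same arc, it is a determinant with a zero column. Further, $\sigma_{aa}-\sigma_{bb}$ is, up to sign, the determinant of the uncontracted graph with e replaced by (b,a). So $|\sigma_{aa}-\sigma_{bb}|\le1$ and (6) applies. This proves (8).

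In every case $\gamma(\Pi)$ is at least an average of values of smaller patterns, a contradiction. □

**Lemma 3:** In a critical pattern, every node has load at least 3.

**Proof:** Suppose $\ell(v)\le2$. By lemma 2, v carries no fixed end.

If $\ell(v)\le1$, then v is isolated in at least one graph of each pair, and $\gamma(\Pi)\ge0$ by (4).

Suppose the two positions at v belong to the two ends of one arc. In half of the pairs, one graph has a loop at v and the other has v isolated. These pairs have $g=1$, so again $\gamma(\Pi)\ge0$.

So it may be assumed that the two positions belong to the heads of the last two arcs, e and e′. Let these heads have positions v, w and v, w′ respectively. Denote the tails of e and e′ by $u,u'$ under ω, and by $\bar u,\bar u'$ under $\bar\omega$. None of these nodes, nor w or w′, equals v.

Delete e, e′ and v from $H(\omega)$, append an arc (y,z), and call the resulting determinant $K(y,z)$. Define $\bar K(y,z)$ in the same way from $H(\bar\omega)$. Expansion along row v gives the following, with one fixed sign ε:

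| heads of e, e′ | $\det H(\omega)$ |
|---|---|
| v, w′ | $\varepsilon K(u',w')$ |
| w, v | $-\varepsilon K(u,w)=\varepsilon K(w,u)$ |
| v, v | $\varepsilon K(u',u)$ |
| w, w′ | 0 |

For the third line, column e is first subtracted from column e′. It follows that $4\gamma(\Pi)$ is the mean of

$$g\big(K(u',w'),\bar K(w,\bar u)\big)+g\big(K(w,u),\bar K(\bar u',w')\big)+g\big(K(u',u),0\big)+g\big(0,\bar K(\bar u',\bar u)\big).$$

No term contains both u and $\bar u$, or both u′ and $\bar u'$. The two tails are selected independently of each other and of the remaining ends. So the bars on $\bar u$ and $\bar u'$ can be removed without changing the mean.

By (4), the sum does not increase if the two zeros are then replaced by $\bar K(w,w')$ and $K(w,w')$ respectively. For given u and u′, the mean of the new sum is four times the value of a pattern on $n-1$ nodes. In that pattern e and e′ are replaced by a single arc, whose tail has positions u′, w and whose head has positions w′, u. Hence $\gamma(\Pi)\ge0$, a contradiction. □

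The patterns that escape both reductions produce few spanning trees.

**Lemma 4:** Suppose that all loads in a pattern are at least 3, and that no node of load 3 or 4 carries a fixed end. Then at most half of the selections give a spanning tree.

**Proof:** Let ρ be the proportion of selections that give a spanning tree. Call a node of load k a *k-node*, and let $n_k$ be their number. By (7),

$$(9)\qquad n_3=4+\sum_{k\ge5}(k-4)n_k .$$

A node is *empty* if no end selects it, and *occupied* otherwise. A spanning tree has no empty node. For $k=3,4$, a k-node is empty with probability $2^{-k}$.

Conditioning on such a node v being empty amounts to moving every end at v to its other position, and this vacates no other node. So the conditioning does not decrease the probability that a given set of other nodes is occupied. Taking these nodes one at a time gives

$$\rho\le(7/8)^{n_3}(15/16)^{n_4}.$$

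The numbers $(7/8)^6$, $(7/8)^5(15/16)$ and $(7/8)^4(15/16)^3$ are all below 1/2. Only the cases $(n_3,n_4)=(5,0),(4,2),(4,1),(4,0)$ remain.

An end is said to *link* its two positions. Two situations are settled first.

* The two ends of some arc link the same two nodes. This arc is a loop in half of the selections, so $\rho\le1/2$.
* Two 3-nodes a and b are linked by three ends on different arcs. Fix the selection at all other ends, and let $u_1,u_2,u_3\notin\{a,b\}$ be the opposite ends of the three arcs. In a spanning tree two of the three ends, say i and j, lie at one of a and b, and the third lies at the other. The remaining arcs must then form a forest on the other nodes, with two components that separate $u_i$ from $u_j$. At most two of the three pairs {i,j} qualify. So at most 4 of the 8 choices give a tree, and $\rho\le1/2$.

Assume from now on that neither situation occurs. Then two 3-nodes are linked by at most two ends.

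Among the 3-nodes and 4-nodes, two linked nodes are never empty together, and two unlinked nodes are empty independently. Let $\nu_{kl}$ count the unlinked unordered pairs consisting of a k-node and an l-node, and put $\nu=4\nu_{33}+2\nu_{34}+\nu_{44}$. Bonferroni's inequality gives

$$(10)\qquad \rho\le1-\frac{n_3}{8}-\frac{n_4}{16}+\frac{\nu}{256}.$$

*Case (5,0).* It suffices that $\nu\le32$. By (9) there is one further node, of load 5. Of the 15 positions at 3-nodes, at most 5 belong to ends that link with this node. So at least 5 ends link 3-nodes to each other, and they link at least 3 of the 10 pairs. Hence $\nu\le28$.

*Case (4,2).* It suffices that $\nu\le32$. Here $n=6$. At least $(12-8)/2=2$ ends link 3-nodes to each other, so $\nu_{33}\le5$.

* If the 4-nodes are unlinked, each is linked to at least two 3-nodes. Then $\nu_{34}\le4$ and $\nu\le20+8+1$.
* If they are linked and $\nu_{33}\le4$, then $\nu\le16+16$.
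* If they are linked and $\nu_{33}=5$, two of the 3-nodes are linked only to 4-nodes. Then $\nu_{34}\le6$ and $\nu\le20+12$.

*Case (4,1).* It suffices that $\nu\le16$. Here $n=5$. The 4-node is linked to at least two 3-nodes, so $\nu_{34}\le2$. Exactly four ends link 3-nodes to each other, so $\nu_{33}\le4$. If $\nu_{33}\le3$, then $\nu\le16$. If $\nu_{33}=4$, two pairs are each linked twice, and these pairs are disjoint because the loads are 3. Every 3-node is then linked to the 4-node, so $\nu_{34}=0$ and $\nu=16$.

*Case (4,0).* Here $n=4$. If all pairs are linked, (10) gives $\rho\le1/2$. Otherwise the nodes can be named so that the six ends link

$$ab,\quad ab,\quad cd,\quad cd,\quad bc,\quad da .$$

Of the 64 selections, $64-32+2=34$ leave no node empty. It suffices to find two of these that are not trees.

Suppose the end bc shares its arc with an end ab. Make this arc a loop at b, put the end da at a, and put the two ends cd at different nodes. Both choices for the last end give selections as required. The case in which bc shares its arc with an end cd is symmetric.

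Otherwise the arcs have ends (bc, da), (ab, cd) and (ab, cd). Let the last two arcs both join a and c while the first joins b and d, or let the last two join b and d while the first joins c and a. These two selections have parallel arcs and no empty node. □

**Lemma 5:** Every pattern has nonnegative value.

**Proof:** Otherwise a critical pattern exists. By lemmas 2 and 3 it satisfies the hypotheses of lemma 4. Both ω and $\bar\omega$ are uniform, so (5) gives $\gamma(\Pi)\ge1-2\rho\ge0$, a contradiction. □

### 4.3. Random representative arcs

The structure of a process enters at this point. The representative arc of a refining process has a constant tail, and that of a blending process has a constant head. So the $2n-2$ ends of the random representative graph are *mutually independent* random nodes.

**Lemma 6:** Every candidate satisfies $2P_+P_-\le(1-P)^2$.

**Proof:** Let H and H′ be independent copies of the random representative graph. By the definition of g,

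$$E\,g(\det H,\det H')=(1-P)^2-2P_+P_- .$$

Let Π be the pattern in which each end has as positions its nodes in H and in H′. Toss a fair coin for every end, and on heads exchange its nodes in H and H′. The ends are independent and the two copies have the same distribution, so the distribution of the pair (H,H′) is unchanged.

Given Π, the new pair is $(H(\omega),H(\bar\omega))$ with ω uniform. So the left hand side equals $E\,\gamma(\Pi)$, which is nonnegative by lemma 5. □

### 4.4. A single representative spanning tree

Let S be a representative spanning tree of a candidate, and walk along a path in S. Let λ be the product of the fractions of the representative arcs that are traversed away from their processing node. Let μ be the product for those traversed towards it. Empty products are 1.

The *margin* κ of S is the minimum of $\lambda+\mu-1$ over all paths. If the product λμ is at least w on every path, then

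$$(11)\qquad \kappa\ge2\sqrt w-1 .$$

**Lemma 7:** If $\kappa>0$, the candidate is a basis and every unit flow satisfies $|x_e|\le1/\kappa$.

**Proof:** It is first shown that every vector π of node potentials satisfies

$$(12)\qquad \kappa\,(\max\pi-\min\pi)\le\sum_e|\pi\cdot c_e| .$$

This is trivial for constant π. The columns (1) have sum zero, so it may otherwise be assumed that $\min\pi=0$ and $\max\pi=1$.

Follow the path in S from a node of potential 0 to a node of potential 1, and let $\pi_0=0,\pi_1,\dots,\pi_h=1$ be the potentials met. Let the k-th arc have fraction α and belong to column e, and put $r_k=|\pi\cdot c_e|$.

All potentials lie in [0,1]. So (1) gives

$$\alpha\pi_k\le\pi_{k-1}+r_k$$

for a transportation arc or an arc traversed away from its processing node, and

$$\pi_k\le\alpha\pi_{k-1}+1-\alpha+r_k$$

for an arc traversed towards it.

Let $\lambda_k$ and $\mu_k$ be the two products over the first k arcs. Then

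$$\lambda_k\pi_k\le1-\mu_k+r_1+\dots+r_k .$$

This is clear for $k=0$. For the induction step, multiply the relevant inequality by $\lambda_{k-1}\le1$. In the second case, use also $\alpha(1-\mu_{k-1})+1-\alpha=1-\mu_k$. Taking $k=h$ gives (12), since distinct arcs of S belong to distinct columns.

By (12), only constant vectors are orthogonal to all the $c_e$. So the columns have rank $n-1$ and $D\ne0$.

For given e, choose π with $\pi\cdot c_e=1$ and $\pi\cdot c_f=0$ for all $f\ne e$. Then (2) gives $x_e=\pi\cdot(\delta_s-\delta_t)$, and (12) gives $|x_e|\le1/\kappa$. □

If S is a star with all processing nodes contracted into its centre, $\kappa>0$ means $\alpha+\alpha'>1$ for every two representative fractions. This is Brauer's condition $\alpha\alpha'>(1-\alpha)(1-\alpha')$.

## 5. Conclusion

Since $P^2-D^2=4P_+P_-$, lemmas 1 and 6 give the main result.

**Theorem 1:** Every candidate in a processing network satisfies

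$$P^2-2(1-P)^2\;\le\;D^2\;\le\;P^2 .$$

If $P>2-\sqrt2$, the candidate is a basis and every unit flow satisfies

$$|x_e|\le\big(P^2-2(1-P)^2\big)^{-1/2}.$$

For $P\ge3/5$ the bound is at most 5, as announced in the introduction. For every $P>0$ it also follows that

$$0\le P-|D|\le\frac{2(1-P)^2}{P}.$$

So the matrix-tree identity $|D|=P$ holds for these candidates, whatever the signs of their trees, up to an error of second order in $1-P$.

Lemma 7 and (11) give the second result.

**Theorem 2:** Suppose a candidate has a representative spanning tree in which the product of the fractions along every path is at least $w>1/4$. Then the candidate is a basis, and every unit flow satisfies $|x_e|\le1/(2\sqrt w-1)$.

Theorem 2 is sharp. Example (3) has such a tree with $w=\beta^2$, and it is singular at $w=1/4$. For $\beta>1/2$, its unit flow from node 1 to node 2 has throughputs $\pm1/(2\beta-1)$.

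Neither condition implies the other:

* Take k copies of example (3) with $\beta=0.6$, sharing node 0. Then $w=0.36$, while $P=0.52^k$.
* Take one copy with $\beta=0.9$, and add two active refining nodes, each sending equal halves to two of the old nodes. Then $P=0.82$, while in every representative spanning tree the path between the new nodes has product at most 1/4.

The constant in theorem 1 has not been shown to be optimal. Example (3) satisfies $4P_+P_-=(1-P)^2$. So the best constant in lemma 6 lies between 2 and 4, and the supremum of P over singular candidates lies between $1/2$ and $2-\sqrt2$. Whether every candidate with $P>1/2$ is a basis remains open.

## References

1. *Berg, J. van den, and U. Fiebig,* On a Combinatorial Conjecture Concerning Disjoint Occurrences of Events, Annals of Probability 15 (1987) 354-374.

2. *Brauer, A.,* Limits for the Characteristic Roots of a Matrix II, Duke Math. Journal 14 (1947) 21-26.

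3. *Dantzig, G.B.,* Linear Programming and Extensions, Princeton University Press, Princeton, 1963.

4. *Gerbner, D., N. Lemons, C. Palmer, B. Patkós and V. Szécsi,* Cross-Sperner Families, arXiv:1104.3988.

5. *Koene, J.,* Processing Networks: Introduction and Basis Structure, Memorandum COSOR 81-06, Eindhoven University of Technology, 1981.

6. *Lovász, L.,* A Generalization of Kőnig's Theorem, Acta Math. Acad. Sci. Hungar. 21 (1970) 443-446.

7. *Matoya, K. and T. Oki,* Pfaffian Pairs and Parities: Counting on Linear Matroid Intersection and Parity Problems, arXiv:1912.00620.

8. *Seymour, P.D.,* On Incomparable Collections of Sets, Mathematika 20 (1973) 208-209.

9. *Tutte, W.T.,* The Dissection of Equilateral Triangles into Equilateral Triangles, Proc. Cambridge Philos. Soc. 44 (1948) 463-482.

10. *Webb, K.P.,* Counting Bases, Ph.D. thesis, University of Waterloo, 2004.
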